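# Three Points Suffice: A Short Proof of the Impossibility of Learnable Obfuscation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a secretly encoded dataset support direct model training and still be cryptographically indistinguishable? Xiao, Suh and Devadas (CCS 2024) proved that it cannot when the encoding is injective. Their adversary plants randomly labelled samples, trains a model, and detects a drop in test accuracy.

We prove their theorem with an adversary that only counts distinct encoded features. Its data distribution lives on at most three points, and its analysis is one pigeonhole step and one union bound. The argument covers all parameters in the original statement, needs only 11 samples, and never calls the learner. Every concept we construct is exactly balanced, so the labels alone reveal nothing.

**CCS CONCEPTS:** Security and privacy → Cryptanalysis and other attacks.

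**KEYWORDS:** learnable obfuscation; instance encoding; indistinguishability; deterministic encryption.

## 1 INTRODUCTION

A user who outsources training would like the server to run an ordinary learning algorithm on data that it cannot read. *Learnable obfuscation*, formalized by Xiao, Suh and Devadas [9], attempts this by applying one secret transformation to every sample. Their main impossibility result [9, Theorem 1] says that if the transformation is injective and permits non-trivial learning, an adversary can tell two encoded datasets apart with probability at least $2/3$. That theorem is our subject. We do not revisit the leakage bounds that [9] derives for a particular construction.

The original proof, the only one we know of, compares the difficulty of two learning problems. It mixes the given distribution with a large set of randomly labelled points and splits the encoded data into training and test parts. It then combines three applications of Hoeffding's inequality with a birthday estimate.

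Is a comparison of learning problems needed at all? It is classical that deterministic encryption reveals which plaintexts are equal [4, 5]. The textbook attack submits a repeated message and a pair of different messages. It does not apply verbatim to the experiment of [9], for three reasons: the user samples the plaintexts, one of the two distributions is prescribed and may itself produce many repetitions, and the labels must stay balanced. We show that a choice between two fixed distributions handles all three. Our contributions are as follows.

1. We give a short, self-contained proof of [9, Theorem 1], under weaker hypotheses and with a stronger conclusion (Theorem 1).
2. We locate where learnability does matter, namely for encodings that are noisy or not injective. These lie outside the original theorem. For them we record a trimmed form of the original attack (Theorem 2), which the proof of Theorem 1 does not use.

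## 2 PRELIMINARIES AND RELATED WORKS

### 2.1 PAC Learnability

A *concept* is a function $h:\mathcal X\to\{0,1\}$ on the feature domain $\mathcal X$. It is *balanced* under a distribution $\mathsf D$ if $\mathbb E_{x\sim\mathsf D}[h(x)]=1/2$. Logarithms are natural.

**Definition 1 (PAC Learnable [8]).** *A class $C$ is PAC learnable if an efficient algorithm achieves the following for all $h\in C$, all distributions $\mathsf D$ and all $\epsilon,\delta\in(0,1)$. From $m(\epsilon,\delta)$ or more i.i.d. samples $(x,h(x))$, $x\sim\mathsf D$, it returns, with probability at least $1-\delta$, some $\hat h\in C$ with $\Pr_{x\sim \mathsf D}(\hat h(x)\ne h(x))\le\epsilon$.*

For finite $C$, it suffices to efficiently find a concept consistent with the samples. Indeed, the probability that some concept of error above $\epsilon$ is consistent with $m$ samples is at most $|C|e^{-\epsilon m}$.

### 2.2 Encoding and Security Definitions

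The following definitions restate the setting of [9, Definition 5 and Theorem 1].

**Definition 2 (Encoding).** *An encoding $T=(T_X,T_Y)$ has a random seed $\theta=(\theta_X,\theta_Y)$ and is deterministic once $\theta$ is fixed. It encodes a dataset by replacing each sample $(x,y)$ with $(T_X(x,\theta_X),T_Y(y,\theta_Y))$, using the same seed throughout. We call $T_X$ or $T_Y$ injective if it is injective for each seed.*

**Definition 3 (Encoded Learnability).** *For $\lambda>0$, $T$ is $(m_0,\lambda)$-learnable on $(\mathsf D_0,h_0)$ if there is an efficient algorithm $\mathsf{Alg}$ with the following property. Given the encoding of $m_0$ or more i.i.d. samples $(x,h_0(x))$, $x\sim \mathsf D_0$, it returns, with probability at least $3/4$, a model $\hat h$ satisfying*

$$\Pr_{x\sim\mathsf D_0}\big(\hat h(T_X(x,\theta_X))\ne T_Y(h_0(x),\theta_Y)\big)\le \tfrac12-\lambda. \tag{1}$$

**Definition 4 (Distinguishing Challenge).** *Fix $T$, $\mathsf D_0$, $h_0$ and integers $n,\nu$. The adversary announces a class $\tilde C=\{h_0,\tilde h_1,\dots,\tilde h_{2^\nu}\}$ and a distribution $\mathsf D_1$. The user picks $j\in\{1,\dots,2^\nu\}$ uniformly and draws two datasets of $n$ i.i.d. samples: $S_0$ from $\mathsf D_0$, labelled by $h_0$, and $S_1$ from $\mathsf D_1$, labelled by $\tilde h_j$. The user then draws a fair bit $b$ and a seed $\theta$, and reveals only the encoding of $S_b$. The adversary wins if its guess $\hat b$ equals $b$.*

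The domain must be large enough to carry $2^\nu$ concepts. In [9, Appendix A], it consists of a set supporting $\mathsf D_0$ together with $\nu$ further points. The former set has at least two points because $h_0$ is balanced there. We assume only the consequence $|\mathcal X|\ge\nu+2$.

## 3 BARRIER TO LEARNABLE OBFUSCATION

### 3.1 Intuition

An injective map preserves the number of distinct features in a dataset, so the adversary can read off this number without the key. Whatever $\mathsf D_0$ is, the number cannot be both usually 2 and usually 3. The adversary therefore picks a value $s\in\{2,3\}$ that $\mathsf D_0$ produces at most half of the time, and lets $\mathsf D_1$ have exactly $s$ support points. Seeing $s$ distinct features is then evidence for $\mathsf D_1$.

### 3.2 Impossibility Result

**Theorem 1 (Impossibility Result).** *Let $T$ be an encoding with $T_X$ injective, and let $\mathsf D_0$ and $h_0$ be arbitrary. For every $\nu\ge1$ and $n\ge11$, an adversary can choose $\tilde C=\{h_0,\tilde h_1,\dots,\tilde h_{2^\nu}\}$ and $\mathsf D_1$ such that:*

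*(a) $\tilde C$ is PAC learnable;*

*(b) every $\tilde h_j$ is balanced under $\mathsf D_1$;*

*(c) using only equality tests between encoded features, the adversary wins the distinguishing challenge with probability*

$$\Pr(\hat b=b)\ \ge\ \frac34-\frac32\Big(\frac34\Big)^{n}\ >\ \frac23. \tag{2}$$

Appendix A contains the proof.

We now check that this gives the original theorem in full. That theorem assumes that $T_X$ and $T_Y$ are both injective, that $h_0$ is balanced under $\mathsf D_0$, and that $T$ is $(m_0,\lambda)$-learnable on $(\mathsf D_0,h_0)$. For

$$\nu\ge 9\big(16\log 9/\lambda^2\big)^2\qquad\text{and}\qquad n=m_0+16\log 9/\lambda^2,$$

it asserts (a), the averaged condition $\mathbb E_{x\sim\mathsf D_1}\mathbb E_j[\tilde h_j(x)]=1/2$, and $\Pr(\hat b=b)\ge2/3$. Since (1) forces $\lambda\le1/2$, we have $n\ge64\log 9>11$. Theorem 1 therefore applies, and (b) implies the averaged condition.

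### 3.3 Implications

First, the attack does not rely on label frequencies. The averaged condition alone would allow $\mathsf D_1$ to be a point mass, which is recognized by its constant labels. Section 3.1 of [9] sets such trivial attacks aside by asking for balanced data, and part (b) respects this convention. When $h_0$ is balanced, the labels are $n$ independent fair bits for both values of $b$, even conditioned on $j$.

Second, $\nu$ need not grow with the sample size. The birthday estimate $(1-n/\nu)^n$ in the original proof is useful only when $\nu$ is at least of order $n^2$, whereas the stated threshold for $\nu$ does not involve $m_0$. That argument thus gives the claim for sufficiently large $\nu$. Theorem 1 gives it for every $\nu$.

Third, the original theorem is a consequence of determinism and injectivity alone. To see where learnability enters, consider a *noisy encoding*, which sends the $i$-th feature to $T_X(x_i,\theta_X,r_i)$ with fresh i.i.d. noise $r_i$. The probability in (1) is then taken over fresh noise as well. Counting can fail for such encodings. The train-and-test attack of [9] still works, and it needs neither the mixture nor exponential tail bounds.

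**Theorem 2 (Noisy or Non-Injective Encoding).** *Let $T$ be a noisy encoding with $T_Y$ injective and $T_X$ arbitrary, which is $(m_0,\lambda)$-learnable on $(\mathsf D_0,h_0)$. Let $n\ge m_0+16\log9/\lambda^2$ and $\nu\ge 3n^2/2$. An efficient adversary can choose a PAC learnable $\tilde C$ and a distribution $\mathsf D_1$ with $\mathbb E_{x\sim\mathsf D_1}\mathbb E_j[\tilde h_j(x)]=1/2$, and win the distinguishing challenge with probability at least $2/3$.*

Appendix B contains the proof.

## 4 ADDITIONAL RELATED WORK

**Deterministic Encryption:** The need for randomness in encryption goes back to Goldwasser and Micali [4], and the repeated-message attack is textbook material [5]. Theorem 1 rests on that idea. What we add is the observation that it governs the theorem of [9], together with the pair of balanced distributions that makes it work against an arbitrary $\mathsf D_0$.

**Instance Encoding:** Carlini et al. [1] derive distinguishing attacks on unkeyed encodings from the accuracy of a learner. Their follow-up [2] notes that these attacks extend to keyed encodings if the adversary has an encoding oracle. Those games concern individual instances or neighbouring datasets. Definition 4 compares whole datasets and provides no oracle.

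**Learning versus Refutation:** Using a learner to separate correctly labelled samples from randomly labelled ones is implicit in Daniely, Linial and Shalev-Shwartz [3], and explicit in Vadhan [7] and in Kothari and Livni [6]. The attack of [9] is an instance of this reduction. So is Theorem 2, for which we claim no new idea.

## 5 CONCLUSION

We proved the impossibility theorem for learnable obfuscation by counting distinct encoded features. For the injective, seed-deterministic encodings that the theorem addresses, three points and eleven samples suffice. The learner is needed only once the encoding may merge features or add fresh noise.

## A PROOF OF THEOREM 1

**Construction.** Take three distinct points $u,v,w\in\mathcal X$ and a set $Z$ of $\nu-1$ other points. Let $\tilde h_1,\dots,\tilde h_{2^\nu}$ be the $2\cdot2^{\nu-1}$ concepts that satisfy $h(u)\ne h(v)=h(w)$, are arbitrary on $Z$, and vanish elsewhere. On $(u,v,w)$, define the distributions

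$$\mathsf Q_2=\big(\tfrac12,\tfrac12,0\big),\qquad \mathsf Q_3=\big(\tfrac12,\tfrac14,\tfrac14\big).$$

Both give mass $1/2$ to $u$, so (b) holds with either as $\mathsf D_1$. A consistent concept in the finite class $\tilde C$ is found by trying $h_0$ and otherwise reading the $\nu$ free bits off the samples, with unseen bits set to 0. This gives (a).

**Attack.** Let $K$ be the number of distinct encoded features that the adversary receives. Since $T_X$ is injective, $K$ is the number of distinct features in $S_b$. Put $p_s=\Pr(K=s\mid b=0)$, which depends only on $\mathsf D_0$ and $n$. As $p_2+p_3\le1$, some $s\in\{2,3\}$ has $p_s\le1/2$. The adversary announces $\mathsf D_1=\mathsf Q_s$ and answers $\hat b=1$ exactly when $K=s$.

If $b=0$, it errs with probability $p_s$. If $b=1$, it errs only when one of the $s$ support points of $\mathsf Q_s$, each of mass at least $1/4$, is missed by all $n$ draws. Hence

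$$\Pr(\hat b\ne b)\ \le\ \frac12\,p_s+\frac12\cdot3\Big(\frac34\Big)^n\ \le\ \frac14+\frac32\Big(\frac34\Big)^n. \tag{3}$$

This is below $1/3$ for $n\ge11$, because $(3/4)^{11}<1/18$.

The adversary need not compute $p_s$, or know anything about $\mathsf D_0$. Choosing $s$ by a fair coin replaces $p_s$ in (3) with $(p_2+p_3)/2\le1/2$ and gives the same bound. ∎

## B PROOF OF THEOREM 2

Let $\mathsf D_1$ be uniform on $\nu$ points, and let the $\tilde h_j$ be all $2^\nu$ labellings of these points, extended by zero. The averaged balance condition holds by symmetry, and $\tilde C$ is PAC learnable as in Appendix A.

The adversary runs $\mathsf{Alg}$ on the first $m_0$ encoded samples to obtain $\hat h$. Let $A$ be the fraction of the other $k=n-m_0$ samples whose encoded label $\hat h$ predicts correctly. The adversary answers $\hat b=0$ exactly when $A>1/2+\lambda/2$. By Chebyshev's inequality, an average of $k$ independent indicators deviates from its mean by $\lambda/2$ or more with probability at most

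$$\frac{1/(4k)}{(\lambda/2)^2}\le\frac1{16\log 9}<\frac1{35}. \tag{4}$$

Suppose $b=0$. With probability at least $3/4$, the pair $(\theta,\hat h)$ satisfies (1). Conditioned on any such pair, the $k$ success indicators are independent with means at least $1/2+\lambda$. By (4), the adversary errs with probability at most $1/4+1/35$.

Suppose $b=1$. The $n$ features are distinct except with probability at most $\binom n2/\nu\le1/3$. Given distinct features, their labels are independent fair bits. Condition also on the seed, the noise, the training labels and the coins of $\mathsf{Alg}$, which fixes all $k$ predictions. Since $T_Y$ is injective, each prediction is the encoding of at most one label. The success indicators are therefore independent with means at most $1/2$. By (4), the adversary errs with probability at most $1/3+1/35$.

Altogether, $\Pr(\hat b\ne b)\le\frac12\big(\frac14+\frac13+\frac2{35}\big)<\frac13$. ∎
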